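# The Exact Limit of Sequential Addressing Subsampling under a Reading Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential addressing subsampling (SAS) shuffles a file once and then reads $B$ runs of $n$ consecutive lines. Its sampling variance is about $\sigma^2/(nB)$. We determine how far this can be reduced at the same reading cost, when the variable of interest is an arbitrary function of a line and is unknown while the file is prepared. For $N$ distinct lines of $w$ bits, the worst-case mean squared error can be multiplied by $1-(\log_2N)/w$, and to first order by nothing smaller. The result is asymptotic. It requires $\log N\ll nB\ll N\{1-(\log_2N)/w\}$, and $w-\log_2N$ much larger than the doubly iterated logarithm of the disk size. The improvement needs only a short key and a different shuffle, in which the arrangement of the lines encodes further lines. The lower bound allows any recoding or replication of the data and adaptive addressing. If the addresses do not depend on the variable, it holds even for variables with short descriptions.

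## 1. INTRODUCTION

When a dataset does not fit into memory, much of the cost of analyzing it comes from the hard drive. Pan et al. (2021) divide this cost into an addressing cost and an I/O cost. Their SAS method shuffles the $N$ lines of the file once, after which a subsample of $n$ lines needs a single addressing. The average of $B$ subsample means has variance $\sigma^2\{(nB)^{-1}+N^{-1}\}\{1+o(1)\}$. Little addressing cost is left to save. It remains to ask whether the same amount of reading could give a more accurate estimator.

One might expect not, since the mean of a simple random sample is minimax (Bickel and Lehmann, 1981). However, the preparation step sees every line and may arrange the lines according to their contents. Consider a block of one million distinct lines of 64 bits. Its mean does not depend on the order of the lines, yet that order can store more than 18 million bits. This is enough to describe a second random sample of 390,000 lines. An analyst who reads the block then obtains 1,390,000 observations, for every variable at once. The question is how much can be gained in this way, and whether compression, replication or adaptive reading could gain more.

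Earlier work gives orders of magnitude for related problems. Liberty et al. (2016) show that a sample of rows is an optimal summary for itemset frequencies, up to constant or iterated logarithmic factors. Gopalan et al. (2025) prove that a one-way message needs $\Omega(w/\varepsilon^2)$ bits to estimate the mean of a parity within $\varepsilon$. They also show that interaction reduces this to about $w/\varepsilon$, so adaptivity cannot be ignored. For arbitrary functions, the lifting theorem of Göös et al. (2017) gives interactive bounds up to constants, when the alphabet size is a large power of $1/\varepsilon$. None of these results identifies the leading constant or the role of $N$. Hadar et al. (2019) do obtain an exact constant, for estimating the correlation of unbiased bits. There a communicated bit is worth a constant amount of Fisher information. Here we must show that it is worth only about $1/(w-\log_2N)$.

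Our contributions are threefold. First, we construct a shuffle that attains the variance factor $1-(\log_2N)/w$. Second, we prove a matching lower bound for all preparations and adaptive reading rules. The two bounds agree under conditions (C1) and (C2) below, where the ordinary shuffle is thus asymptotically optimal exactly when $\log N=o(w)$. Third, we extend the lower bound to variables with short descriptions, provided that the addresses do not depend on the variable. All three results also cover files with repeated lines.

Several of our tools are borrowed. Storing information in the order of records goes back to implicit data structures (Munro and Suwanda, 1980; Fiat and Naor, 1993). Omitting the bits of a record that its hash bucket determines is used by Cleary (1984). Sending a message through the hash values of selected objects is standard in steganography (Hopper et al., 2002). Our lower bound views reading as a two-party protocol (Miltersen et al., 1998). It follows the plan of Hadar et al. (2019): bound the information at independence, shift the parameter by public randomness, and apply the van Trees inequality. The new ingredient is the asymmetric information bound of Lemma 1.

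Section 2 describes the problem and the shuffle. Section 3 states the theorems, Section 4 gives a numerical illustration, and Section 5 concludes. The proofs are collected in the appendix.

## 2. SUBSAMPLING UNDER A READING BUDGET

### 2.1. The Problem

Throughout, $\log$ has base 2, and $C$ denotes a sufficiently large absolute constant. A file consists of lines $Z_1,\dots,Z_N\in\{0,1\}^w$. Fix an integer $1\le\nu\le N$, call the file *admissible* if no value occurs more than $\nu$ times, and put
$$k=\log(N/\nu).$$
For distinct lines, $k=\log N$. A *variable* is a function $f:\{0,1\}^w\to\mathbb R$. Write $X_i=f(Z_i)$, $\bar X=N^{-1}\sum_iX_i$ and $\sigma^2=N^{-1}\sum_i(X_i-\bar X)^2$.

A *procedure* has two stages, which may share a random seed.

- The preparation sees the file but not $f$. It writes an arbitrary string of $2^a$ bits, where $a\ge1$.
- The analyst knows $f$, reads at most $b$ bits of this string, and reports an estimate $\hat\mu$. Each address may depend on $f$, on the seed and on the bits already read.

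Computation and the number of addressings are unrestricted. The *risk* is the smallest $V$ such that $E(\hat\mu-\bar X)^2\le V\sigma^2$ for all admissible files and all variables. Let $V^*(b)$ be the infimum of the risk over procedures. The SAS method has $b=nBw$ and, when $n=o(N)$, risk $\{1+o(1)\}w/b$.

### 2.2. The Coding Shuffle

Assume $k\ge C$, and define
$$t=\lceil k\rceil,\qquad r=\lfloor k-3\log t\rfloor-10,\qquad R=2^r,\qquad \Lambda=N/R,$$
$$\ell=w-r+\lceil\log 2t\rceil,\qquad s=\lfloor(t-3)r/\ell\rfloor,\qquad K=\lfloor N/(t+1)\rfloor.$$
The output is a permutation of the file. It consists of $K$ *frames*, followed by at most $t$ leftover lines. A frame has $t$ *carrier* lines and one *filler* line, and its carriers encode $s$ *hidden* lines. We identify bit strings with elements of finite fields, and fix distinct $\gamma_1,\dots,\gamma_t\in\mathrm{GF}(R)$.

**Step 1.** Draw a uniformly random polynomial $Q$ of degree less than $2t$ over $\mathrm{GF}(2^w)$. This is the *key*. The *bucket* of a line $z$ is given by the first $r$ bits of $Q(z)$. Let $N_y$ be the number of lines in bucket $y$. Restart unless
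$$|N_y-\Lambda|\le\Lambda/(8t)\quad\text{for all }y.\tag{2.1}$$

**Step 2.** Independently for each frame, choose a bucket $y$ with probability $N_y/N$, and draw $s$ hidden lines from it uniformly with replacement. Record $y$ once. For each hidden line $z$, record the last $w-r$ bits of $Q(z)$ and the rank of $z$ among the solutions $z'$ of $Q(z')=Q(z)$. By (2.1), $Q$ is not constant, so there are fewer than $2t$ solutions. The message therefore has $r+s\ell\le(t-2)r$ bits. Pad it and write it as $e_3,\dots,e_t\in\mathrm{GF}(R)$. Put $e_1=e_2=0$.

**Step 3.** For each frame draw independent uniform $\beta_0,\beta_1\in\mathrm{GF}(R)$, and give its $i$th carrier position the label $e_i+\beta_0+\beta_1\gamma_i$. Let $D_y$ be the total number of positions labeled $y$. Restart from Step 1 unless
$$|D_y-Kt/R|\le\Lambda/(2t)\quad\text{for all }y.\tag{2.2}$$

**Step 4.** Fill the positions labeled $y$ by uniform sampling without replacement from bucket $y$. This is possible because
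$$D_y\le\Lambda\Big(\frac t{t+1}+\frac1{2t}\Big)\le\Lambda\Big(1-\frac1{8t}\Big)\le N_y.$$
Put the unused lines into the remaining positions in uniformly random order.

### 2.3. The Subsampling Step

The analyst first reads the key, which is as long as $2t$ lines. Let $n=L(t+1)$ with $1\le L\le K$. A subsample consists of $L$ consecutive frames, taken cyclically from a uniformly random starting frame.

In each frame, evaluating $Q$ at the carriers gives their labels. The first two labels determine $\beta_0$ and $\beta_1$, and the others then give the message. Finding roots of polynomials recovers the hidden lines. Let $\hat\mu_j$ be the mean of $f$ over the $L(t+1+s)$ visible and hidden lines of the $j$th subsample. With $B$ independent starting frames, the estimator is $\hat\mu=B^{-1}\sum_j\hat\mu_j$.

**Remark 1.** A carrier conveys about $k$ bits, and a hidden line costs about $w-k$ bits. Hence $n$ visible lines yield about $n+nk/(w-k)=n/(1-k/w)$ observations.

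## 3. THEORETICAL RESULTS

### 3.1. The Upper Bound

**Theorem 1.** *Assume $k\ge C$. For every admissible file, every variable, every positive multiple $n\le N$ of $t+1$ and every $B\ge1$, the estimator of Section 2.3 satisfies*
$$E(\hat\mu-\bar X)^2\le\sigma^2\left\{\frac{w-k+4\log k+14}{w}\cdot\frac{1+Ck^{-1/2}}{nB}+\frac CN\right\}.$$

Appendix A contains the proof. Nothing is assumed about the smoothness of $f$ or the original order of the file. Applying the theorem to linear combinations gives the same bound for the mean squared error matrix of any vector of moments.

**Remark 2.** Automatic inference remains available. Given the prepared file, the $\hat\mu_j$ are independent and identically distributed. Thus, for $B\ge2$, the statistic $\sum_j(\hat\mu_j-\hat\mu)^2/\{B(B-1)\}$ is unbiased for the conditional variance of $\hat\mu$. By (A.3), its expectation differs from $E(\hat\mu-\bar X)^2$ by $O(\sigma^2/N)$.

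### 3.2. The Lower Bound

In this subsection we assume that $w-k\ge1$ and that
$$\kappa=w-k-\log(a+1)-2\log(w-k)-6>0.\tag{3.1}$$
Then $w-k>7$. Put $\alpha=2^{2-(w-k)}$. For $|\theta|\le1$, let $P_\theta$ be the law of independent pairs $(A_x,F_x)\in\{0,1\}\times\{-1,1\}$, $1\le x\le U$, with $F_x$ uniform and
$$P_\theta(A_x=1\mid F_x)=\alpha(1+\theta F_x).$$
The vector $A$ will determine the file, and $F$ will determine the variable.

**Lemma 1.** *Let a fixed function of $A$ be stored in $2^a$ bits. Suppose that $b$ bits are read, each at an address determined by $F$ and the earlier bits. Let $\Pi$ list these addresses and bits. For every $U$ and $|\theta|<1$, the Fisher information of $(\Pi,F)$ satisfies*
$$\mathcal I(\theta)\le\frac{b}{\kappa(1-|\theta|)^2}.$$
*If the addresses do not depend on $F$, then $a$ may be replaced by 1 in (3.1).*

The lemma is proved in Appendix B. One observation of $F_x$ at a point with $A_x=1$ carries unit information at $\theta=0$. Thus every such unit costs at least $\kappa$ bits of reading.

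**Theorem 2.** *Assume $w-k\ge1$ and (3.1), and put $m=b/\kappa$. For every procedure there are an admissible file and a variable with values in $\{-1,1\}$ such that*
$$E(\hat\mu-\bar X)^2\ge\frac\kappa b\left\{1-Cm^{-1/3}-C\sqrt{m/2^k}\right\}.$$

Appendix C gives the proof. Since $\sigma^2\le1$ for such a variable, the right side also bounds $V^*(b)$ from below. The disk size $2^a$ enters only through $\log(a+1)$, so even extensive replication is of little help.

### 3.3. The Exact Limit

We now let $k\to\infty$ under the following conditions.

- (C1) $2^a\ge2Nw$ and $\log a=o(w-k)$.
- (C2) $b/(kw)\to\infty$ and $b/(w-k)=o(2^k)$.

Condition (C1) holds, for example, if the lines are distinct, $w\ge1.01\log N$, and the disk size is at least $2Nw$ and polynomial in $Nw$. Condition (C2) says that the key is cheap to read, and that the effective sample size is small compared with $2^k$.

**Theorem 3.** *If $k\to\infty$ and (C1) and (C2) hold, then*
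$$V^*(b)=\frac{w-k}{b}\{1+o(1)\}.$$
*In particular, for distinct lines and the SAS budget $b=nBw$,*
$$V^*(b)=\Big(1-\frac{\log N}{w}\Big)\frac{1+o(1)}{nB}.$$

This theorem is also proved in Appendix C. The coding shuffle attains the limit. To first order, a permutation of the lines with a short key is therefore as good as any data structure.

### 3.4. Variables with Short Descriptions

The variable in Theorem 2 is a random function on $\{0,1\}^w$, which would not itself fit into memory. We next replace it by a simple one. Let $\mathcal F_q$ consist of the functions
$$f(z)=(-1)^{\text{first bit of }P(z^{[j]})},$$
where $P$ is a polynomial of degree less than $q$ over $\mathrm{GF}(2^w)$, $0\le j\le w$, and $z^{[j]}$ is $z$ with its last $j$ bits set to zero. Such a variable takes no more space than $q+1$ lines.

**Theorem 4.** *Assume that $w-k\to\infty$, that $b/(w-k)\to\infty$, and that $b/(w-k)=o(2^k)$. Let $q\to\infty$ arbitrarily slowly. Consider procedures, with any disk size, whose addresses do not depend on $f$. If $E(\hat\mu-\bar X)^2\le V$ for all admissible files and all $f\in\mathcal F_q$, then $V\ge\{1-o(1)\}(w-k)/b$.*

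The proof is in Appendix D. The theorem covers random addressing, SAS and the coding shuffle. Some restriction on the procedure is necessary, since a large enough disk could hold a table of answers for $\mathcal F_q$.

## 4. NUMERICAL ILLUSTRATION

The constants in Section 2.2 are not optimized, but the example of the Introduction already works at realistic sizes. Shuffle a file of distinct lines uniformly and cut it into blocks of $n$ lines, where $n$ divides $N$. For each block, independently draw $n'$ lines from the file with replacement. The order of the block can encode this multiset whenever $\binom{2^w+n'-1}{n'}\le n!$. A sufficient condition is
$$n'\log\{e(2^w+n')/n'\}\le n\log(n/e).$$
The mean of the $n+n'$ lines obtained from one block then has mean squared error at most $\sigma^2/(n+n')$.

Table 1 evaluates these formulas, and no simulation is involved. Its last column is the first-order limit only, since the remainder terms of Theorems 1 and 2 are not small at this size.

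**Table 1.** Variance factors for $N=10^8$ and $n=10^6$.

| $w$ | feasible $n'$ | $n/(n+n')$ | $1-(\log N)/w$ |
|---|---|---|---|
| 32 | 1,400,000 | 0.42 | 0.17 |
| 64 | 390,000 | 0.72 | 0.58 |
| 128 | 160,000 | 0.86 | 0.79 |

## 5. CONCLUSION

Under (C1) and (C2), one effective observation from a prepared file costs $\{1+o(1)\}(w-k)$ bits of reading. The SAS method pays $w$ bits, and a change of shuffle recovers the difference.

Three questions remain. First, our bounds leave logarithmic terms undetermined, and these matter when $w-k$ is small. Second, we have not minimized the one-time cost of the coding shuffle. Third, we do not know whether Theorem 4 extends to addresses that depend on $f$ when the disk has polynomial size.

## 6. APPENDIX

### Appendix A. Proof of Theorem 1

Adding a constant to $f$ does not change $\hat\mu-\bar X$, so assume $\bar X=0$. Put $t_*=t+1+s$ and $\lambda=2^{k-r}$. Then $\Lambda\ge\lambda\ge2^{10}t^3$ and $s\le t^2$.

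**STEP 1. The probability of a restart.** We use Lemma 2.3 of Bellare and Rompel (1994). If $d\ge4$ is even and $Y$ is a sum of $d$-wise independent variables in $[0,1]$, then
$$P(|Y-EY|\ge u)\le8\{(dEY+d^2)/u^2\}^{d/2}.$$
The buckets of distinct values are uniform and $2t$-wise independent. Hence the bound applies to $Y=N_y/\nu$, whose mean is $\lambda$. With $d=2t$ and $u=\lambda/(8t)$, it is at most $8(256t^3/\lambda)^t\le8\cdot4^{-t}$. Since $R\le2^t$, condition (2.1) fails with probability at most $8\cdot2^{-t}$.

Given the key and the messages, the labels within a frame are uniform and pairwise independent, and different frames are independent. Thus $D_y$ is a sum of $K$ independent variables in $[0,t]$, with total mean $Kt/R$ and total variance at most $\Lambda$. By Bernstein's inequality, (2.2) fails with probability at most $2R\exp\{-3\Lambda/(28t^2)\}\le2Re^{-100t}$.

An attempt therefore succeeds with probability $1-O(2^{-t})$. Write $E_1$ for the expectation in a single attempt, with the integrand set to zero when (2.1) fails. For any nonnegative quantity, the expectation in the accepted attempt is at most $1+O(2^{-t})$ times its $E_1$-expectation.

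**STEP 2. Carriers and hidden lines.** Let $\bar f_y$ be the mean of $f$ over the lines in bucket $y$. Put $T_y=N_y\bar f_y/N$ and $\Delta=\sum_y(N_y/N)\bar f_y^2$. Let $\pi_z\le2^{-k}$ be the relative frequency of the value $z$. For a uniformly random key, pairwise independence and $\bar X=0$ give
$$E\sum_yT_y^2=(1-R^{-1})\sum_z\pi_z^2f(z)^2\le2^{-k}\sigma^2.$$
Under (2.1) we have $\Delta\le2R\sum_yT_y^2$. Hence
$$E_1\Delta\le2\sigma^2/\lambda\le\sigma^2/t^3.\tag{A.1}$$

Let $G$ and $H$ be the sums of $f$ over the carriers and over the hidden lines of the first frame. We may draw these carriers before all others. They are then defined even if (2.2) fails, because $N_y\ge t$. Fix a key satisfying (2.1). The sampling rule for the hidden lines gives
$$E(H\mid Q)=0,\qquad E(H^2\mid Q)\le s\sigma^2+s^2\Delta.$$

Now condition on the hidden lines as well. Each carrier is a uniform line from a uniform bucket. Its value has mean $\bar f=R^{-1}\sum_y\bar f_y$ and second moment at most $\sigma^2/\{1-1/(8t)\}$. Two carriers with labels $y$ and $y'$ have expected product at most $\bar f_y\bar f_{y'}$, since sampling without replacement has nonpositive covariance. Their labels are independent and uniform, so their expected product is at most $\bar f^2\le2\Delta$.

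The conditional mean $t\bar f$ of $G$ does not depend on the hidden lines, so $E(GH\mid Q)=0$. Together with (A.1), this gives
$$E_1(G+H)^2\le t_*\sigma^2+(s^2+2t^2)\sigma^2/t^3\le t_*\sigma^2\{1+O(t^{-1})\}.$$

**STEP 3. Fillers and leftover lines.** The number $N-Kt$ of noncarrier positions lies between $N/(t+1)$ and $2N/t$. By (2.1) and (2.2), $N_y-D_y\le3\Lambda/t$. In the accepted attempt, each line is therefore unused by the carriers with probability at most $4/t$. It occupies a given noncarrier position with probability at most $8/N$. The value of $f$ at such a position thus has second moment at most $8\sigma^2$.

Let $Y_j$ be the sum of $f$ over the $t_*$ visible and hidden lines of frame $j$. By Minkowski's inequality,
$$EY_1^2\le t_*\sigma^2\{1+O(t^{-1/2})\}.\tag{A.2}$$
Put $\bar Y=K^{-1}\sum_jY_j$. Because the output is a permutation and $\bar X=0$, the quantity $K\bar Y$ equals the total over the hidden lines minus the total over the leftover lines. In a single attempt, the $K$ hidden sums are independent and centered given the key. Consequently,
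$$\frac{E\bar Y^2}{t_*^2}=O\Big(\frac{Kt_*+t^2}{K^2t_*^2}\Big)\sigma^2=O(\sigma^2/N).\tag{A.3}$$

**STEP 4. The estimator.** Let $c_j$ be the number of times frame $j$ is read. These counts are independent of the $Y_j$, with $\sum_jc_j=LB$ and $E\sum_jc_j^2\le LB+(LB)^2/K$. The construction and its two tests are symmetric in the frames. Hence the $Y_j$ are exchangeable, and $EY_1Y_2\le E\bar Y^2$. Since $\hat\mu=\sum_jc_jY_j/(LBt_*)$, (A.2) and (A.3) yield
$$E\hat\mu^2\le\frac{EY_1^2}{t_*^2}\Big(\frac1{LB}+\frac1K\Big)+\frac{E\bar Y^2}{t_*^2}\le\frac{t+1}{t_*}\cdot\frac{\sigma^2\{1+O(t^{-1/2})\}}{nB}+O\Big(\frac{\sigma^2}N\Big).$$
Finally, $t_*\ge(t-3)(\ell+r)/\ell\ge(t-3)w/\ell$ and $\ell\le w-k+4\log k+14$. The theorem follows. ∎

### Appendix B. Proof of Lemma 1

The likelihood ratio is
$$\frac{dP_\theta}{dP_0}=\prod_x\Big\{1+\theta\,\frac{(A_x-\alpha)F_x}{1-\alpha}\Big\}.\tag{A.4}$$
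With $S=\sum_x(A_x-\alpha)F_x$, it follows that
$$(1-\alpha)^2\,\mathcal I(0)=E\big[\{E(S\mid\Pi,F)\}^2\big].$$
In Steps 1 and 2, all expectations are under $P_0$, where $A$ and $F$ are independent.

**STEP 1. An orthogonal decomposition.** The event that $\Pi$ takes a given value is the intersection of a condition on $A$ and a condition on $F$. Hence $A$ and $F$ remain independent given $\Pi$. We condition them in opposite orders, as in direct sum arguments (Barak et al., 2013):
$$p_x=E(A_x\mid\Pi,A_1,\dots,A_{x-1}),\qquad\phi_x=E(F_x\mid\Pi,F_{x+1},\dots,F_U).$$
Put $W_x=(A_x-p_x)(F_x-\phi_x)$. Conditional independence gives $E(W_x\mid\Pi,F)=0$, and $EW_xW_y=0$ for $x\ne y$. It also gives
$$E\{W_x(A_y-\alpha)F_y\mid\Pi\}=E\{(A_x-p_x)(A_y-\alpha)\mid\Pi\}\,E\{(F_x-\phi_x)F_y\mid\Pi\}.$$
The first factor vanishes for $y<x$, and the second for $y>x$. For $y=x$ the product is $E(W_x^2\mid\Pi)$. Thus
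$$E(SW_x)=EW_x^2=E\{p_x(1-p_x)(1-\phi_x^2)\}.$$
Since $ES^2=U\alpha(1-\alpha)$ and $Ep_x=\alpha$, we obtain
$$(1-\alpha)^2\,\mathcal I(0)\le E\Big(S-\sum_xW_x\Big)^2=\sum_xE\big\{(p_x-\alpha)^2+p_x(1-p_x)\phi_x^2\big\}.\tag{A.5}$$

**STEP 2. Comparison with entropy.** Let $d(p\|p')$ be the divergence between Bernoulli laws, and $I$ the mutual information, both in natural units. Given $F$, the list $\Pi$ takes at most $2^b$ values. Given $A$, it takes at most $2^{ab}$ values. By the chain rule and independence,
$$\sum_xE\,d(p_x\|\alpha)=I(A;\Pi)\le I(A;\Pi\mid F)\le b\ln2,$$
$$\sum_xE\,d\Big(\frac{1+\phi_x}2\Big\|\frac12\Big)=I(F;\Pi)\le I(F;\Pi\mid A)\le ab\ln2.$$
By Pinsker's inequality, the second bound implies $\sum_xE\phi_x^2\le2ab$. If the addresses do not depend on $F$, this sum is zero, and we may continue with $a=1$.

Write $g=w-k$, $\tau=1/\{(a+1)g^2\}$ and $g'=\log\{\tau/(e\alpha)\}$. Then $\kappa+5/2\le g'\le g$, and in particular $\tau>\alpha$. We bound a summand of (A.5) in two cases.

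If $p>\tau$, we use $d(p\|\alpha)\ge p\ln(p/\alpha)-p$ to get
$$(p-\alpha)^2+p(1-p)\phi^2\le p\le\frac{d(p\|\alpha)}{g'\ln2}.$$
If $p\le\tau$, the second derivative of $d(\cdot\|\alpha)$ is at least $1/\tau$ between $p$ and $\alpha$, so
$$(p-\alpha)^2+p(1-p)\phi^2\le2\tau\,d(p\|\alpha)+\tau\phi^2.$$
Summing these bounds gives
$$(1-\alpha)^2\,\mathcal I(0)\le\frac b{g'}+2\tau(a+1)b=\frac b{g'}+\frac{2b}{g^2}\le\frac b{g'-2}.$$
As $g>7$, we have $2\alpha g<1/2$, and hence $(g'-2)(1-\alpha)^2\ge\kappa$. Thus $\mathcal I(0)\le b/\kappa$.

**STEP 3. Other parameter values.** Fix $0<|\theta_0|<1$, and mark each coordinate independently with probability $|\theta_0|$. Draw the marked pairs with parameter $\operatorname{sign}(\theta_0)$ and the others with parameter $\delta$. The law of one pair is affine in its parameter, so the resulting law is $P_\theta$ with $\theta=\theta_0+(1-|\theta_0|)\delta$.

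Reveal the marks and the marked pairs. This cannot decrease the Fisher information, and their law does not involve $\delta$. Given them, Steps 1 and 2 apply to the unmarked coordinates. The information about $\delta$ at zero is therefore at most $b/\kappa$. This means that $(1-|\theta_0|)^2\,\mathcal I(\theta_0)\le b/\kappa$. ∎

### Appendix C. Proofs of Theorems 2 and 3

**STEP 1. A random instance.** Fix an integer $0\le j\le k$. Theorem 2 needs only $j=0$, and the general case is used in Appendix D. Put $M=2^{k-j}$ and $U=2^{w-j}$, so that $U\alpha=4M$. Index the pairs $(A_x,F_x)$ by the prefixes $x\in\{0,1\}^{w-j}$.

Select the first $\lceil M\rceil$ prefixes with $A_x=1$. If there are too few, select the first $\lceil M\rceil$ prefixes instead. List all $2^j$ extensions of each selected prefix $\nu$ times, and keep the first $N$ lines. This file is admissible and depends only on $A$. Each prefix accounts for at most a fraction $1/M$ of it. Let $f(z)=F_x$, where $x$ is the prefix of $z$.

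Under $P_\theta$, the sum $\sum_xA_x$ is binomial with mean $4M$. By Chebyshev's inequality, there are too few prefixes with probability at most $1/M$. Otherwise, given $A$, the selected $F_x$ are independent with mean $\theta$. Hence
$$E_\theta(\bar X-\theta)^2\le1/M+4/M=5/M.\tag{A.6}$$

**STEP 2. Proof of Theorem 2.** Give $\theta$ the density $\eta^{-1}\cos^2\{\pi\theta/(2\eta)\}$ on $[-\eta,\eta]$, where $\eta<1$. The van Trees inequality (Gill and Levit, 1995) states that every estimator $T$ satisfies $E(T-\theta)^2\ge\{E\mathcal I(\theta)+\pi^2/\eta^2\}^{-1}$. It applies here because, given the seed, the observation takes finitely many values, with probabilities that are positive polynomials in $\theta$. We may assume that exactly $b$ bits are read. Conditioning on the seed and using Lemma 1, we obtain
$$E(T-\theta)^2\ge\Big\{\frac b{\kappa(1-\eta)^2}+\frac{\pi^2}{\eta^2}\Big\}^{-1}\tag{A.7}$$
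for every function $T$ of the seed, $\Pi$ and $F$.

The theorem is trivial for $m<8$. Otherwise take $j=0$ and $\eta=m^{-1/3}$. By (A.6), (A.7) and the triangle inequality,
$$\{E(\hat\mu-\bar X)^2\}^{1/2}\ge m^{-1/2}\big\{1-O(m^{-1/3})-\sqrt{5m/2^k}\big\}.$$
Some fixed pair $(A,F)$ has mean squared error at least as large as the average. This proves Theorem 2.

**STEP 3. Proof of Theorem 3.** By (C1), $k\le\log N\le a$. Thus $\log k=o(w-k)$, $w-k\to\infty$ and $\kappa\sim w-k$. The lower bound now follows from Theorem 2 and (C2).

For the upper bound, choose $B$ and a multiple $n$ of $t+1$ with $(nB+2t)w\le b$ and $nBw\sim b$. By (C2) this is possible, for example with $B=1$. The file and the key fit on the disk by (C1). Theorem 1 gives the result, since $N^{-1}\le2^{-k}=o\{(w-k)/b\}$. ∎

### Appendix D. Proof of Theorem 4

In this appendix put $m=b/(w-k)$. We pass to a subsequence along which $mV$ tends to its lower limit, which we may assume finite. Fix $c>1$, $h>0$ and $\varepsilon>0$. Use the instance of Appendix C, with $j$ chosen so that $cm\le M<2cm$. Let $\mathcal O$ denote the seed together with $(\Pi,F)$. Let $Y$ be $\sqrt m\,\bar X$ truncated to $[-h,h]$.

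**STEP 1. A weighted risk under independence.** Take $\eta=h/\sqrt m$ in the prior of Appendix C. Lemma 1 applies with $a=1$, so that $\kappa\sim w-k$. By (A.6) and (A.7), uniformly over functions $T$ of $\mathcal O$,
$$E(T-Y)^2\ge\psi-o(1),\qquad\psi=\big\{(1+\pi^2/h^2)^{-1/2}-\sqrt{5/c}\big\}_+^2.\tag{A.8}$$

Put $\xi_x=(A_x-\alpha)F_x/\{(1-\alpha)\sqrt m\}$ and $\xi=\sum_x\xi_x$. Under $P_0$, the $\xi_x$ are independent, centered and bounded by $m^{-1/2}$. Their total variance is $4M/\{(1-\alpha)m\}$, which converges to some $v>0$ along a further subsequence. Hence $\xi$ converges in law to $\zeta\sim N(0,v)$, and $\sum_x\xi_x^2\to v$ in probability.

Let $\mathcal L$ be the likelihood ratio of the prior mixture with respect to $P_0$. Expanding the logarithm of (A.4) gives $\mathcal L=\Gamma(\xi)+o_p(1)$, where
$$\Gamma(z)=\int_{-h}^he^{uz-u^2v/2}\,h^{-1}\cos^2\{\pi u/(2h)\}\,du.$$
Note that $E\Gamma(\zeta)=1$. Let $\Gamma_0$ be the minimum of $\Gamma$ and a constant, large enough that $E\Gamma_0(\zeta)\ge1-\varepsilon$. Then
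$$E_0\{\mathcal L-\Gamma_0(\xi)\}_+=1-E_0\min\{\mathcal L,\Gamma_0(\xi)\}\le\varepsilon+o(1).$$
Define $\Psi=\inf_TE_0\{\Gamma_0(\xi)(T-Y)^2\}$, where $T$ ranges over functions of $\mathcal O$ with values in $[-h,h]$. By (A.8),
$$\Psi\ge\psi-4h^2\varepsilon-o(1).\tag{A.9}$$

**STEP 2. Passing to polynomial variables.** Let $P_0'$ be the law in which $A$ is unchanged, while $F$ comes from an independent uniformly random polynomial of degree less than $q$. The $F_x$ are then uniform and $q$-wise independent, and $f\in\mathcal F_q$. Define $\Psi'$ as $\Psi$, but under $P_0'$. Taking for $T$ the truncation of $\sqrt m\,\hat\mu$, and conditioning on $(A,F)$, we get
$$\Psi'\le mV\,E_0'\Gamma_0(\xi).\tag{A.10}$$

The addresses do not depend on $F$. Therefore, under both laws, the conditional distribution of $A$ given $\mathcal O$ is the same and depends only on the seed and $\Pi$. Draw any fixed number of conditionally independent copies of $A$ from it. Their joint law is the same under $P_0$ and $P_0'$, and they are independent of $F$.

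For each copy form the pair $(\xi,\sqrt m\,\bar X)$, using the common $F$. These quantities are linear in $F$, so their mixed moments of total order at most $q$ agree under the two laws. Under $P_0$ they have bounded exponential moments, because
$$E_0e^{\pm\xi}\le e^{\operatorname{var}(\xi)},\qquad E_0e^{\pm\sqrt m\bar X}\le e^{m/(2M)}.$$
Every subsequence thus has a further subsequence along which the vector of pairs converges under $P_0$, together with all its moments, to a law determined by its moments. As $q\to\infty$, it has the same limit under $P_0'$. Consequently, the two expectations of any fixed bounded continuous function of the vector differ by $o(1)$. In particular, $E_0'\Gamma_0(\xi)\le1+o(1)$.

**STEP 3. Comparison of the two risks.** Put $\rho_i=E\{\Gamma_0(\xi)Y^i\mid\mathcal O\}$ for $i=0,1,2$. Then $\Psi$ and $\Psi'$ are the respective expectations of
$$\min_{|T|\le h}(\rho_0T^2-2\rho_1T+\rho_2).$$
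This is a continuous function of $(\rho_0,\rho_1,\rho_2)$, which lies in a fixed compact set. It can therefore be approximated uniformly by polynomials. The expectation of each monomial is the expectation of a bounded continuous function of finitely many of the pairs in Step 2. Hence $\Psi-\Psi'\to0$.

By (A.9) and (A.10), $\liminf mV\ge\psi-4h^2\varepsilon$. Letting $\varepsilon\to0$, then $c\to\infty$, and then $h\to\infty$ gives $\liminf mV\ge1$. ∎
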